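# How Many Moments Does a Substructure Encoding Need? An Infinite Hierarchy on Strongly Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The SEK 1-WL test of Yao, Wang, Zhang and Liang strengthens $K$-hop message passing with random-walk landing probabilities computed in ego-networks. These probabilities are compressed by an aggregator that the test leaves unspecified. We show that this choice decides its expressive power. With means, the test is bounded by 3-WL. With second moments, it separates graphs that 3-WL cannot, but never two quantum isomorphic graphs. Third moments pass that barrier too, and the hierarchy does not stop there. For every $p$, there are two strongly regular graphs on $16^p$ nodes that $p+1$ moments separate and $p$ moments do not, whatever the radii, walk length and depth. Our main tool turns a binary linear code into a strongly regular graph on which $p$ moments of the landing probabilities reveal exactly $p-1$ moments of the code's weight distribution. It also shows that $n^{1/12-o(1)}$ moments can be necessary on $n$-node strongly regular graphs, while $n^2$ always suffice.

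## 1 Introduction

Message-passing graph neural networks (GNNs) separate no more graphs than the 1-dimensional Weisfeiler-Lehman test (1-WL) [2, 3]. Two common remedies are to pass messages over $K$ hops and to run a network on a subgraph around each node. Both are bounded by 3-WL [4, 5], so neither separates strongly regular graphs with equal parameters. Such graphs have therefore become the standard test for architectures that aim higher.

Yao et al. [1] add a *substructure encoding function* to $K$-hop message passing. It records three kinds of random-walk statistics: returns to the root, landings from the root on each hop, and landings between two nodes of the same hop. The third kind consists of quadratically many numbers, which an aggregator $\operatorname{AGG}$ reduces to a short vector. The aggregator is not specified.

The discussion of Proposition 1 in [1] says that the resulting model is bounded by 3-WL. It also says that the model separates the Shrikhande graph from the $4\times4$ rook's graph, which 3-WL cannot do. We will see that the first statement holds when $\operatorname{AGG}$ is the mean, and the second holds once the variance is added. This suggests a question:

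***How many moments of the landing probabilities must the encoding keep, and can longer walks, larger radii or more layers replace a missing moment?***

Our contributions are the following.

- We locate the first three moments. One moment is bounded by 3-WL. Two moments are not, but they are invariant under quantum isomorphism. Three moments separate a quantum isomorphic pair on 24 nodes (Theorems 1 and 2).
- We build a strongly regular graph from any binary code and determine exactly what each number of moments sees in it (Theorem 3).
- We deduce that every additional moment adds power on strongly regular graphs, and that no other parameter of the test can compensate for it (Corollary 1). The Shrikhande and rook's graphs form the first pair in an infinite sequence.
- We show that lossless aggregation requires polynomially many moments, and polynomially many bits for any aggregator (Theorem 4).

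## 2 Preliminary

### 2.1 Notation

Graphs are finite, simple and undirected. We write $\{\!\{\cdot\}\!\}$ for multisets, $\operatorname{dis}$ for shortest-path distance, and $\mathcal N^k(u)$ for the nodes at distance $k$ from $u$. The ego-network $G_u^h$ is induced by the nodes within distance $h$ of $u$. The identity, all-ones and adjacency matrices are $I$, $J$ and $A$, and $\widetilde A=A+I$. The bracket $[\,\cdot\,]$ is 1 if the enclosed statement is true and 0 otherwise.

A graph is *strongly regular* with parameters $(n,d,\lambda,\mu)$ if it has $n$ nodes, is $d$-regular, and two distinct nodes have $\lambda$ common neighbors when adjacent and $\mu$ otherwise.

### 2.2 Weisfeiler-Lehman test and quantum isomorphism

We use 3-WL in its equivalent form on ordered pairs, often called 2-FWL [7]. The initial color $c(u,i)$ records equality and adjacency. Each round appends the multiset $\{\!\{(c(u,j),c(j,i))\}\!\}_j$. From now on $c$ is the stable coloring, with color names shared by the two graphs being compared.

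The color $c(u,i)$ determines $\operatorname{dis}(u,i)$, $c(u,u)$ and $c(i,i)$. The test separates two graphs exactly when their multisets of colors $c(u,u)$ differ. It does not separate strongly regular graphs with equal parameters.

Graphs $G,G'$ are *quantum isomorphic* [8, 9] if $AU=UA'$ for some matrix $U=(U_{uv})$ of projections in a nonzero unital $C^*$-algebra, with every row and column summing to 1. Distinct entries of a row or column are then orthogonal. Mančinska and Roberson [10] proved that this holds exactly when $G$ and $G'$ receive equally many homomorphisms from every planar graph. Quantum isomorphic graphs are not separated by 3-WL.

### 2.3 The SEK 1-WL test

Fix an ego-network radius $h$, a walk length $\ell$ and a message radius $K$. For a root $u$, let $P_u=\widetilde D^{-1}\widetilde A$ be the transition matrix of $G_u^h$ with a loop added at each node. Put $H^{(t)}=P_u^t$. The *profile* of a pair $(i,j)$ is $\mathbf h_{ij}=(H^{(1)}_{ij},\dots,H^{(\ell)}_{ij})$. The encoding $f(u)$ consists of

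$$
f_1=\mathbf h_{uu},\qquad
f_2=\big(\operatorname{AGG}\{\!\{\mathbf h_{ui}:i\in\mathcal N^k(u)\}\!\}\big)_{k=1}^h,\qquad
f_3=\big(\operatorname{AGG}\{\!\{\mathbf h_{ij}:i,j\in\mathcal N^k(u)\}\!\}\big)_{k=1}^h .
$$

Starting from a constant coloring, SEK 1-WL iterates

$$
\chi^{t}(v)=\operatorname{hash}\Big(\chi^{t-1}(v),\ f(v),\ \{\!\{f(u):u\in G_v^K,\ u\ne v\}\!\},\ \big(\{\!\{\chi^{t-1}(u):u\in\mathcal N^k(v)\}\!\}\big)_{k=1}^K\Big). \tag{1}
$$

Running the walk inside the ego-network follows Figure 3 of [1]. Section 3 of [1] can also be read as running it on the whole graph. Theorem 1 covers that reading.

## 3 How far the first three moments go

**Definition 1.** (***Aggregator of order $p$***) For a multiset $\mathcal X$ of vectors, $\operatorname{AGG}_p(\mathcal X)$ lists $\sum_{\mathbf x\in\mathcal X}\Psi(\mathbf x)$ for all monomials $\Psi$ of degree at most $p$. We set $\operatorname{AGG}_\infty(\mathcal X)=\mathcal X$. The test with aggregator $\operatorname{AGG}_p$ is denoted $\mathrm{SEK}_p$. It *separates* two graphs if their color multisets differ for some $K,h,\ell$ and some number of iterations.

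Sums and means have order 1, variances have order 2, and skewness has order 3. The definition allows moments that mix different time steps, which makes our negative results stronger. Each of our separations uses a single time step, so the results also hold when steps are aggregated separately.

**Theorem 1.** *If 3-WL does not separate two graphs, then neither does $\mathrm{SEK}_1$. If the walk is run on the whole graph, the same holds for every aggregator.*

*Proof.* Call a function $\varphi(u,i)$ *determined* if it depends only on $c(u,i)$. By stability, if $\varphi$ is determined then so is $\sum_j\varphi(u,j)\widetilde A_{ji}$. Hence the ego-network degree
$$\widetilde d_u(i)=\sum_j[\operatorname{dis}(u,j)\le h]\,\widetilde A_{ji}$$
is determined. One step of the walk,
$$
\varphi\ \longmapsto\ [\operatorname{dis}(u,i)\le h]\sum_{j\in G_u^h}\frac{\varphi(u,j)}{\widetilde d_u(j)}\,\widetilde A_{ji},
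$$
therefore preserves determined functions. Starting from $[i=u]$ gives $H^{(t)}_{ui}$. Starting from $[\operatorname{dis}(u,i)=k]$ gives $\sum_{j\in\mathcal N^k(u)}H^{(t)}_{ji}$.

The color $c(u,u)$ determines $\{\!\{c(u,i)\}\!\}_i$. So it determines $f_1$, the entire multisets in $f_2$, and the sums of order at most 1 in $f_3$. Since $c(u,i)$ determines $\operatorname{dis}(u,i)$ and $c(i,i)$, induction on (1) shows that $c(u,u)$ determines every $\chi^t(u)$.

For the walk on the whole graph, $\mathbf h_{ij}$ is a function of $c(i,j)$. The color $c(u,u)$ determines the multiset of triples $(c(u,i),c(i,j),c(u,j))$ over all $i,j$. It therefore determines the entire multisets in $f_3$ as well. ∎

Any advantage over 3-WL must thus come from aggregating $f_3$ nonlinearly inside the ego-network. The same argument, applied to colors of triples $(u,i,j)$, bounds every $\mathrm{SEK}_p$ by 4-WL.

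**Theorem 2.**

1. *$\mathrm{SEK}_2$ separates the Shrikhande graph from the $4\times4$ rook's graph.*
2. *$\mathrm{SEK}_2$ never separates quantum isomorphic graphs.*
3. *$\mathrm{SEK}_3$ separates two quantum isomorphic graphs on 24 nodes.*

*The separations in parts 1 and 3 use $K=h=1$ and $\ell=2$.*

The proof is in Appendix A.1. The reason for part 2 is that a second moment is a trace, and quantum isomorphisms preserve the relevant traces.

## 4 Strongly regular graphs from linear codes

To separate higher orders, we need control of the landing probabilities at every root, radius and time step at once. We obtain it by choosing the free signs in the construction of Wallis [11] and Fon-Der-Flaass [12] according to a code.

**Definition 2.** (***Code graph***) Let $e_1,\dots,e_m\in\mathbb F_2^a$ be distinct and nonzero. Let $g_1,\dots,g_m\in\mathbb F_2^b$ be nonzero, with repetitions allowed. Put
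$$V=\mathbb F_2^a\times\mathbb F_2^b,\qquad Q=|V|,\qquad q=Q/4 .$$
Define $\kappa:V\to V$ by $\kappa(e_r,0)=(0,g_r)$, and $\kappa=0$ elsewhere. The graph $\Gamma(e,g)$ has node set $V\times V$, and
$$
(x,y)\sim(x',y')\iff \langle x+x',\,y+y'\rangle+\langle y,\,\kappa(y+y')\rangle=1 .
$$
When $a=m$ and the $e_r$ are the standard basis, we write $\Gamma(g)$.

The relation is symmetric because $\langle z,\kappa(z)\rangle=0$ for all $z$. It has no loops because $\kappa(0)=0$.

Regard $g$ as a $b\times m$ generator matrix, not necessarily of full rank. The message $\beta\in\mathbb F_2^b$ has codeword $(\langle\beta,g_r\rangle)_{r}$, whose weight we denote by $w(\beta)$. For $\eta\in\mathbb F_2^a$, put
$$
S(\eta,\beta)=\sum_{r:\ \langle\beta,g_r\rangle=1}(-1)^{\langle\eta,e_r\rangle}.
$$
Then $S(0,\beta)=w(\beta)$. Since no column of $g$ is zero,
$$\sum_\beta w(\beta)=m2^{b-1}. \tag{2}$$

Fix a root $u$ with neighborhood $N$, and let $A_1$ be the adjacency matrix induced on $N$. Define
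$$
M=\tfrac2Q(J-2A_1),\qquad Z=\tfrac12(3M-M^3).
$$
The *type* of $(i,j)\in N\times N$ is the vector $(I_{ij},M_{ij},(M^2)_{ij},Z_{ij})$. Two families of types carry all the dependence on the code:
$$
\theta^{\rm off}(s)=\big(0,\ \tfrac2Q,\ -\tfrac2Q,\ -\tfrac sq\big),\qquad
\theta^{\rm diag}(s)=\theta^{\rm off}(s)+(1,0,2,1).
$$
For $\beta\neq0$, form a multiset $\mathcal R_\beta$ as follows. Take $2^{b-1}$ copies of $\theta^{\rm off}(S(\eta,\beta))$ for each $\eta\in\mathbb F_2^a$. Then replace one copy of $\theta^{\rm off}(w(\beta))$ by $\theta^{\rm diag}(w(\beta))$.

**Lemma 1.** *The graph $\Gamma(e,g)$ is strongly regular with*
$$n=Q^2,\qquad d=Q(Q-1)/2,\qquad \lambda=\mu=Q(Q-2)/4 .$$
*At every root, $MJ=JM=J$ and $(M^2-I)(M^2-4I)=0$. The multiset of types consists of a part depending only on $(a,b,m)$, together with $2^{a-1}Q$ copies of $\mathcal R_\beta$ for each $\beta\ne0$.*

The proof is in Appendix A.2. We next translate types into landing probabilities.

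**Lemma 2.** *Fix $h$, $\ell$ and any aggregator. In $\Gamma(e,g)$, every part of $f(u)$ depends only on $Q$, except for $f_3$ when $h=1$. In that case $\mathbf h_{ij}$ is an affine function of the type of $(i,j)$, with coefficients depending only on $Q$. In particular,*
$$
(\lambda+2)^3H^{(3)}_{ij}=
\begin{cases}
C-2q^2s&\text{on type }\theta^{\rm off}(s),\\
C+\Delta-2q^2s&\text{on type }\theta^{\rm diag}(s),
\end{cases} \tag{3}
$$
*where $\Delta=1+6q^2+2q^3$ and $C$ depends only on $Q$.*

*All nodes of $\Gamma(e,g)$ have the same encoding. Two code graphs with equal $Q$ are separated by (1) exactly when their encodings differ.*

*Proof.* If $h\ge2$, the ego-network is the whole graph. Then $H^{(t)}$ is a combination of $I,A,J$ with coefficients fixed by the parameters. The two hops induce regular graphs of degrees $\lambda$ and $d-\mu$. Hence all the multisets in $f(u)$ depend only on $Q$.

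Let $h=1$. The ego-network is a $\lambda$-regular graph with $u$ joined to all its nodes. A walk from $u$ gives equal probability to all nodes of $N$, and this probability depends only on $Q$ and the time. This settles $f_1$ and $f_2$.

For a walk from $i\in N$, the time of the first visit to $u$ has a law independent of $i$. So the walks from $i$ to $j\in N$ that visit $u$ contribute a constant. Those avoiding $u$ contribute the $(i,j)$ entry of $(A_1+I)^t/(\lambda+2)^t$. Since $A_1+I=\frac12J+I-qM$ and $MJ=JM=J$, on $N\times N$ we have
$$
(\lambda+2)^tH^{(t)}=\gamma_tJ+(I-qM)^t,
$$
where $\gamma_t$ depends only on $Q$ and $t$.

By Lemma 1, every power of $M$ is a fixed combination of $I,M,M^2,Z$. This proves the affine dependence. Equation (3) follows from
$$(I-qM)^3=I-3(q+q^3)M+3q^2M^2+2q^3Z .$$

The multiset of types does not depend on the root, so neither does $f(u)$. If two code graphs have equal $Q$ and equal encodings, then (1) gives all their nodes the same color at every iteration. If the encodings differ, the first iteration separates them. ∎

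**Theorem 3.** *Let $g,g'$ be binary $b\times m$ matrices without zero columns, with weight functions $w,w'$. For $1\le p\le\infty$, the test $\mathrm{SEK}_p$ separates $\Gamma(g)$ from $\Gamma(g')$ if and only if*
$$
\sum_\beta w(\beta)^j\ne\sum_\beta w'(\beta)^j\quad\text{for some integer }0\le j<p .
$$
*When it does, it suffices to use $K=h=1$, one iteration, and one power sum of the three-step landing probabilities.*

*Proof.* Here the $e_r$ are the standard basis. For uniform $\eta$, the variable $S(\eta,\beta)$ is therefore distributed as $X_{w(\beta)}$, where $X_v$ is a sum of $v$ independent uniform signs. By Lemma 1, for any function $\Psi$ of types,
$$
\sum_{i,j\in N}\Psi(\text{type of }(i,j))=C_\Psi+2^{a-1}Q\sum_{\beta\ne0}F_\Psi(w(\beta)), \tag{4}
$$
where $C_\Psi$ is the same for both graphs and
$$
F_\Psi(v)=\Psi(\theta^{\rm diag}(v))-\Psi(\theta^{\rm off}(v))+\tfrac Q2\,\mathbb E\,\Psi(\theta^{\rm off}(X_v)).
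$$
Expanding a power of $X_v$ gives
$$\mathbb E X_v^k=\sum_r N_{k,r}\,v(v-1)\cdots(v-r+1),$$
where $N_{k,r}$ counts the partitions of a $k$-set into $r$ blocks of even size. This is a polynomial in $v$ of degree at most $\lfloor k/2\rfloor$.

Suppose first that the weight moments of all orders below $p$ agree. Let $p$ be finite, and let $\Psi$ be a polynomial of degree at most $p$. The vectors $\theta^{\rm diag}(v)$ and $\theta^{\rm off}(v)$ differ by a constant, so the difference of the first two terms of $F_\Psi$ has degree at most $p-1$. The last term has degree at most $\lfloor p/2\rfloor\le p-1$. Hence (4) has the same value for both graphs. By Lemma 2, their encodings agree for all $h$ and $\ell$.

If $p=\infty$, the weight distributions agree. Then (4) agrees for every $\Psi$, and we conclude in the same way.

Conversely, let $j<p$ be the least order at which the weight moments differ. By (2), $j\ge2$. Take for $\Psi$ the $(j+1)$-st power of the affine function giving $(\lambda+2)^3H^{(3)}$. By (3), the first two terms of $F_\Psi$ are
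$$
(C+\Delta-2q^2v)^{j+1}-(C-2q^2v)^{j+1}.
$$
This has degree exactly $j$, with leading coefficient $(j+1)\Delta(-2q^2)^j\neq0$. The last term has degree at most $\lfloor(j+1)/2\rfloor<j$. So $F_\Psi$ has degree exactly $j$, and (4) differs between the graphs. The order used is $j+1\le p$. ∎

**Corollary 1.** *For every $p\ge1$, there are two strongly regular graphs on $16^p$ nodes, with equal parameters, that $\mathrm{SEK}_{p+1}$ separates and $\mathrm{SEK}_p$ does not.*

*Proof.* For $p=1$, apply Theorems 1 and 2 to the Shrikhande and rook's graphs.

For $p\ge2$, take $m=b=p$, so that $n=16^p$. Let $g$ be the identity matrix. Obtain $g'$ by replacing its last column with the sum of the others. As $\beta$ varies, $g$ produces every word once, and $g'$ produces every even-weight word twice. Hence
$$
\sum_\beta w'(\beta)^j-\sum_\beta w(\beta)^j=\sum_{v=0}^p(-1)^v\binom pv v^j .
$$
This is zero for $j<p$ and equals $(-1)^pp!$ for $j=p$. Apply Theorem 3. ∎

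At the top of the hierarchy, the test sees exactly the weight distribution of the code. The ego-networks contain more.

**Proposition 1.** *There are two strongly regular graphs that $\mathrm{SEK}_\infty$ does not separate, although no 1-hop ego-network of one is isomorphic to a 1-hop ego-network of the other.*

The proof is in Appendix A.3. The Subgraph 1-WL test of [1] hashes ego-networks, so it separates this pair. The comparison with that test in Theorem 2 of [1] therefore does not hold for the random-walk encoding, whichever aggregator is used.

## 5 Space complexity of the encoding

On $n$-node graphs, $\mathrm{SEK}_{n^2}$ is as strong as $\mathrm{SEK}_\infty$. Each aggregated multiset has at most $n^2$ elements, so Newton's identities recover all its one-dimensional projections, and these determine it. Corollary 1 gives a logarithmic lower bound on the order needed. Allowing the $e_r$ to be linearly dependent makes the bound polynomial.

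**Theorem 4.** *Let $L=2^b$ with $b\ge3$, and let $n=4L^6$. There is a family of $2^{L-2}$ strongly regular graphs on $n$ nodes, with equal parameters, such that:*

1. *Any two members have different multisets of three-step landing probabilities in $f_3$ for $h=1$.*
2. *If $(p+2)^2\log_2n<L-2$, then some two members are not separated by $\mathrm{SEK}_p$. This remains true if the aggregator also reports the minimum and maximum at every step.*
3. *If, for some aggregator and some $K,h,\ell$, the test (1) separates all members, then its encoding takes at least $2^{L-2}$ values.*

*Thus lossless aggregation needs order $\Omega(n^{1/12}/\sqrt{\log n})$, and any lossless encoding needs $\Omega(n^{1/6})$ bits per node.*

*Proof.* Let $a=2b+1$, and let the $e_r$ be all $m=2L^2-1$ nonzero vectors of $\mathbb F_2^a$. Then $Q=2L^3$ and $Q^2=n$.

We first count weight distributions. Let $\nu(z)$ be the number of columns of $g$ equal to $z$. Choose $\nu(z)\in\{0,\dots,2L-1\}$ freely for $L-2$ of the nonzero vectors $z\in\mathbb F_2^b$, and give the remaining columns to the last nonzero vector. This is possible because $(L-2)(2L-1)\le m$. We have
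$$m-2w(\beta)=\sum_z\nu(z)(-1)^{\langle\beta,z\rangle},$$
so by Fourier inversion the $(2L)^{L-2}$ choices give distinct functions $w$. At most $(L-1)!\le L^{L-2}$ functions share the multiset $\{\!\{w(\beta):\beta\ne0\}\!\}$. We can therefore choose $2^{L-2}$ matrices $g$ with distinct weight distributions. Their graphs $\Gamma(e,g)$ form the family.

*Part 1.* From the multiset of values $(\lambda+2)^3H^{(3)}_{ij}$, remove the part that by Lemma 1 depends only on $(a,b,m)$. The remaining values are given by (3) with $|s|\le m$. Since $b\ge3$, we have $q\ge2m$, and hence $\Delta>4q^2m$. So the values above $C+2q^2m$ are exactly those of diagonal type. They give the weight distribution.

*Part 2.* By Lemmas 1 and 2, all moments of order at most $p$, for all $h$ and $\ell$, are determined by the $2p$ integers
$$
\sum_{\beta\ne0}w(\beta)^j,\qquad\sum_{\beta\ne0}\sum_\eta S(\eta,\beta)^j\qquad(1\le j\le p).
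$$
Each has absolute value at most $Q^{p+1}$, so each takes at most $Q^{p+2}$ values.

Profiles are affine in $s$ along $\theta^{\rm off}$ and along $\theta^{\rm diag}$. So all minima and maxima are determined by four more integers in $[-m,m]$: the least and greatest $s$ with which each of these two forms occurs in the multisets $\mathcal R_\beta$.

Altogether there are at most
$$Q^{2p(p+2)+4}\le n^{(p+2)^2}<2^{L-2}$$
possibilities. Two members share all these integers, and by Lemma 2 they are not separated.

*Part 3.* By Lemma 2, all nodes of a member have one encoding, and members with equal encodings are not separated. ∎

Exact real arithmetic can avoid high orders. Landing probabilities are rational, and $\sum_x\exp(x)$ determines a finite multiset of rationals because $\exp(1)$ is transcendental; see [16] for general results of this kind. Part 3 shows that the cost then moves into the precision.

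## 6 Related Work

Walk and spectral invariants computed on the whole graph are bounded by 3-WL. Their relative strength is studied by Rattan and Seppelt [13] and Arvind et al. [14], and Flora et al. [15] study the effect of truncating them. Theorem 1 uses the same standard closure argument and parallels the bounds in [4, 5]. All our separating pairs are invisible to 3-WL, and hence to those invariants.

Corso et al. [6] proposed moment aggregators for GNNs. They showed that $n$ continuous aggregators are needed to distinguish all multisets of $n$ real numbers. That result concerns freely chosen multisets. Landing probabilities are constrained by the graph, and the test can combine all time steps, radii and nodes. Theorems 3 and 4 show that the loss from using few moments survives all of this, even under strong regularity.

Architectures beyond 3-WL are often evaluated on finite catalogs of strongly regular graphs, as in the recent studies [17, 18]. Strongly regular graphs of unbounded WL dimension are now known [19]. Pairs that defeat 4-WL defeat every $\mathrm{SEK}_p$, so they cannot separate one order from another. Brouwer, Ihringer and Kantor [20] construct many strongly regular graphs with regular counts of four-node subgraphs. We know of no earlier family that separates consecutive moments of ego-network statistics at every order.

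The strong regularity in Lemma 1 is an instance of [11, 12]. Our additions are the choice of signs from a code and the exact computation of the resulting ego-network walks. The even-weight device in Corollary 1 is familiar from Cai, Fürer and Immerman [7], and the pigeonhole step in Theorem 4 is the classical argument for the Prouhet–Tarry–Escott problem [21]. Theorem 2 uses the magic-square graphs of Atserias et al. [8] and the link between quantum isomorphism and pair colors found by Lupini, Mančinska and Roberson [9].

## 7 Conclusion

The aggregator in the substructure encoding function gives an infinite hierarchy of tests. Its first level is bounded by 3-WL and its second by quantum isomorphism. Every step is strict on strongly regular graphs, and walk length, radius and depth cannot make up for a missing moment.

Two questions remain. First, the order needed for lossless aggregation is polynomial in $n$, but we only place its exponent between $1/12$ and $2$. Second, our strongly regular examples use three steps of the walk, and we do not know whether two steps can separate all consecutive orders on such graphs.

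## A Appendix

### A.1 Proof of Theorem 2

**Part 1.** Every neighborhood induces two triangles in the rook's graph and a 6-cycle in the Shrikhande graph. In both cases
$$H^{(2)}_{ij}=\tfrac1{28}+\tfrac1{16}\big((A_1+I)^2\big)_{ij}$$
for neighbors $i,j$ of the root. Up to order, each row of $(A_1+I)^2$ is $(3,3,3,0,0,0)$ in the first graph and $(3,2,2,1,1,0)$ in the second. The sums agree, while the sums of squares are 27 and 19.

**Part 2.** Let $U$ be a quantum isomorphism from $G$ to $G'$. We show that $U_{uv}\ne0$ forces $f(u)=f(v)$, and then pass to colors.

We begin by recalling an argument from [9]. For scalar matrices $X,X'$,
$$
XU=UX'\iff U_{uv}U_{ij}=0\ \text{ whenever }X_{ui}\ne X'_{vj}. \tag{5}
$$
For the forward direction, multiply the $(u,j)$ entry of the equation by $U_{uv}$ on the left and by $U_{ij}$ on the right. For the reverse direction, write the two $(u,j)$ entries as $\sum_{i,v}X_{ui}U_{uv}U_{ij}$ and $\sum_{i,v}X'_{vj}U_{uv}U_{ij}$.

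The left side of (5) holds for $I$ and $A$ and is preserved by matrix products. A round of 3-WL records the entries of products of color indicator matrices. By induction on the rounds,
$$
U_{uv}U_{ij}\ne0\ \Longrightarrow\ c(u,i)=c(v,j). \tag{6}
$$

Fix $u,v$ with $\pi=U_{uv}\ne0$. By (6), $c(u,u)=c(v,v)$. The proof of Theorem 1 now shows that $f_1$, $f_2$ and the moments of order at most 1 in $f_3$ agree at $u$ and $v$.

For the second moments, let $R$ have entries $R_{ij}=\pi U_{ij}$. For each color $\alpha$, let $E_\alpha$ be the diagonal indicator of $\{i:c(u,i)=\alpha\}$, and define $E'_\alpha$ from $v$ in the same way. Then $\widetilde AR=R\widetilde A'$, and (6) gives $E_\alpha R=RE'_\alpha$. Hence $XR=RX'$ whenever $X$ is a noncommutative polynomial in $\widetilde A$ and the $E_\alpha$, and $X'$ is the same polynomial in the primed matrices.

Since $RR^*=\pi I$, we get $\pi X=RX'R^*$. Summing the diagonal entries yields
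$$
\operatorname{tr}(X)\,\pi=\sum_{i,j,j'}X'_{jj'}\,\pi U_{ij}U_{ij'}\pi=\sum_{i,j}X'_{jj}\,\pi U_{ij}\pi=\operatorname{tr}(X')\,\pi .
$$
So $\operatorname{tr}X=\operatorname{tr}X'$.

Distances from the root and ego-network degrees are functions of $c(u,i)$. Therefore $P_u$ (extended by zeros), its transpose, and the diagonal indicator $\Pi_k$ of $\mathcal N^k(u)$ are all such polynomials. Finally,
$$
\sum_{i,j\in\mathcal N^k(u)}H^{(s)}_{ij}H^{(t)}_{ij}=\operatorname{tr}\big(\Pi_kP_u^s\,\Pi_k(P_u^\top)^t\big).
$$
Thus $f(u)=f(v)$.

Call a node labeling $\rho$ *respected* if $U_{ij}\ne0$ implies $\rho(i)=\rho(j)$. The labelings $f$ and $\chi^0$ are respected. For a respected $\rho$, a label $\alpha$ and a distance $k$, (6) gives
$$
\sum_{i,j}[\operatorname{dis}(u,i)=k,\ \rho(i)=\alpha]\,\pi U_{ij}
=\sum_{i,j}[\operatorname{dis}(v,j)=k,\ \rho(j)=\alpha]\,\pi U_{ij}.
$$
The two sides equal $\pi$ times the number of nodes labeled $\alpha$ in $\mathcal N^k(u)$ and in $\mathcal N^k(v)$, respectively. These numbers therefore agree, and by (1) every $\chi^t$ is respected. Summing $U_{ij}$ over all $i,j$ of one color shows that this color is equally frequent in $G$ and $G'$.

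**Part 3.** Consider a $3\times3$ array of variables over $\mathbb F_2$, with six equations prescribing the row and column sums. Form a graph with one node for each equation and each of its four solutions. Join two distinct nodes when they agree on all shared variables.

Let $G_0$ be the graph with all right-hand sides 0, and $G_1$ the graph with exactly one right-hand side equal to 1. Atserias et al. [8] proved that the complements of these two 24-node graphs are quantum isomorphic. Since $U$ commutes with $I$ and $J$, so are $G_0$ and $G_1$.

Let the root $u$ be a solution of the first row; the calculation is the same for any row or column. Its neighbors are the eight solutions of the other two rows and two solutions of each column. Counting loops, the ego-network degrees are 15 at the root, 9 at row nodes and 10 at column nodes. The table lists the common neighbors of two distinct nodes within the neighborhood of $u$.

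| Pair | Adjacent | Common row nodes | Common column nodes |
|---|---|---|---|
| same row | no | 4 | 1 |
| same column | no | 0 | 4 |
| different columns | yes | 2 | 2 |
| a row node and a column node | half of the pairs | 2 | 2 |
| $x$ in row 2, $y$ in row 3 | yes | 0 | $s(x,y)$ |

Here $s(x,y)$ is the number of column equations satisfied by the array with rows $u,x,y$. The diagonal entries of $H^{(2)}$ and the first four lines contribute identical multisets in both graphs. The last line contributes
$$
H^{(2)}_{xy}=H^{(2)}_{yx}=\tfrac19\Big(\tfrac1{15}+\tfrac29+\tfrac{s(x,y)}{10}\Big).
$$

As $(x,y)$ varies, the set of violated columns is uniform among the even subsets in $G_0$ and among the odd subsets in $G_1$. So in $G_0$, the value $s$ is 3 four times and 1 twelve times. In $G_1$, it is 2 twelve times and 0 four times. The first three power sums are $(24,48,120)$ and $(24,48,96)$. Hence the third moment in $f_3$ differs between every node of $G_0$ and every node of $G_1$. ∎

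### A.2 Proof of Lemma 1

We first check strong regularity. We then show that, in a basis of characters, $M$ splits into signed triangles. This gives the entries of $M^2$ and $Z$, from which we count the types.

**Step 1: strong regularity.** The matrix $B=J-2A$ has entries
$$(-1)^{\langle x+x',y+y'\rangle+\langle y,\kappa(y+y')\rangle}.$$
Summing over $x'$ cancels all terms with $y'\ne y$, so every row sums to $Q$.

In the entry of $B^2$ at $((x,y),(x',y'))$, the first coordinate $x''$ of the intermediate node appears only through $(-1)^{\langle x'',y+y'\rangle}$. The entry is therefore zero unless $y=y'$. In that case it equals
$$Q\sum_{y''}(-1)^{\langle x+x',y+y''\rangle}=Q^2[x=x'].$$
Thus $B^2=Q^2I$, and $A^2=\frac14\big(Q^2I+(Q^2-2Q)J\big)$. This gives the stated parameters.

**Step 2: signed triangles.** Let the root be $(x_0,y_0)$, and translate coordinates so that it becomes $(0,0)$. Adjacency now reads $\langle x+x',y+y'\rangle+\sigma(y,y')=1$, where
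$$\sigma(y,y')=\langle y+y_0,\kappa(y+y')\rangle .$$
The neighborhood $N$ is the disjoint union of the blocks
$$N_y=\{(x,y):\langle x,y\rangle=1+\sigma(0,y)\},\qquad y\ne0,$$
each of size $Q/2$.

For $z\in V$, let $\phi_{y,z}$ be the unit vector supported on $N_y$ with entries $\sqrt{2/Q}\,(-1)^{\langle x,z\rangle}$. Then
$$
\phi_{y,z+y}=-(-1)^{\sigma(0,y)}\phi_{y,z}. \tag{7}
$$
Choosing one $z$ from each coset of $\{0,y\}$ gives an orthonormal basis of $\mathbb R^{N_y}$. Since $M$ is $2/Q$ times the restriction of $B$ to $N$,
$$
M=\sum_{y,y'\ne0}(-1)^{\sigma(y,y')}\,\phi_{y,y+y'}\,\phi_{y',y+y'}^\top .
$$

The terms with $y=y'$ form the projection onto the span of the vectors $\phi_{y,0}$. Group the other terms by the subspace $\Lambda=\{0,y_1,y_2,y_3\}$ spanned by $y$ and $y'$. The six terms belonging to $\Lambda$ act on the span of $\phi_{y_1,y_2},\phi_{y_2,y_3},\phi_{y_3,y_1}$. These three-dimensional spaces and the vectors $\phi_{y,0}$ give an orthogonal decomposition of $\mathbb R^N$.

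On the space of $\Lambda$, the matrix $M$ acts as a symmetric $3\times3$ matrix $T$ with zero diagonal and other entries $\pm1$. By (7), the product $T_{12}T_{23}T_{31}$ is $\tau=-(-1)^\varepsilon$, where $\varepsilon$ is the sum of $\sigma$ over the six pairs in $\Lambda$. Add those pairs two at a time according to their difference. The terms containing $y_0$ cancel, and for $\Lambda$ spanned by $y$ and $z$ we obtain
$$
\varepsilon=\varepsilon(y,z):=\langle z,\kappa(y)\rangle+\langle y,\kappa(z)\rangle+\langle y,\kappa(y+z)\rangle. \tag{8}
$$
The expression (8) vanishes when $z\in\{0,y\}$.

Direct multiplication gives $T^2=2I+\tau T$ and $T^3=3T+2\tau I$. Hence all eigenvalues of $M$ lie in $\{\pm1,\pm2\}$, which proves the polynomial identity in the lemma. The all-ones vector lies in the span of the $\phi_{y,0}$, so $MJ=JM=J$. We also get
$$Z\phi_{y,z}=(-1)^{\varepsilon(y,z)}\phi_{y,z}\qquad\text{for all }y\ne0,\ z\in V .$$

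**Step 3: entries.** Let $i=(x,y)$ and $j=(x',y')$ lie in $N$. If $y\ne y'$, only the triangle of the subspace spanned by $y,y'$ contributes. Therefore
$$
M_{ij}=\pm\tfrac2Q,\qquad (M^2)_{ij}=-(-1)^{\varepsilon(y,y')}M_{ij},\qquad Z_{ij}=0. \tag{9}
$$
Each sign of $M_{ij}$ occurs for half of the pairs in $N_y\times N_{y'}$, because $\langle x,y+y'\rangle$ is balanced on $N_y$.

If $y=y'$, the diagonal block of $M^2$ acts as 1 on $\phi_{y,0}$ and as 2 on its orthogonal complement. With $\xi=x+x'$, this gives
$$
M_{ij}=\tfrac2Q,\qquad (M^2)_{ij}=2[\xi=0]-\tfrac2Q,\qquad Z_{ij}=\frac1Q\sum_{z\in V}(-1)^{\varepsilon(y,z)+\langle\xi,z\rangle}. \tag{10}
$$
For fixed $i$, the vector $\xi$ runs once through $y^\perp$ as $j$ runs through $N_y$.

**Step 4: counting types.** Write $y=(\alpha,\beta)$.

Suppose $\beta=0$. Then $y$ is orthogonal to all values of $\kappa$, so $\varepsilon(y,z)=\langle z,\kappa(y)\rangle$ and $Z_{ij}=[\xi=\kappa(y)]$ on $N_y$. For the $m$ blocks with $y=(e_r,0)$, this is a permutation matrix with zero diagonal, and $\varepsilon(y,z)=1$ for $Q/2$ values of $z$. For the remaining blocks with $\beta=0$, it is the identity and $\varepsilon(y,\cdot)=0$. So the types inside these blocks depend only on $(a,b,m)$.

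Suppose $\beta\ne0$. Then $\kappa(y)=0$. By (8), $\varepsilon(y,z)=1$ exactly at the points $(e_r,0)$ and $(e_r,0)+y$ with $\langle\beta,g_r\rangle=1$. These $2w(\beta)$ points are distinct. For $\xi=(\eta,\zeta)\in y^\perp$, equation (10) becomes
$$
Z_{ij}=[\xi=0]-\tfrac4Q\,S(\eta,\beta).
$$
Since $\beta\ne0$, each $\eta$ occurs in exactly $2^{b-1}$ vectors $\xi\in y^\perp$. The vector $\xi=0$ corresponds to $j=i$. So for each $i\in N_y$, the types of the pairs $(i,j)$ with $j\in N_y$ form $\mathcal R_\beta$. There are $2^a$ choices of $\alpha$ and $Q/2$ choices of $i$, which gives $2^{a-1}Q$ copies.

Finally, by (9), the types between different blocks depend only on $Q$ and the number of ordered pairs $(y,y')$ with $\varepsilon(y,y')=1$. By the counts above and (2), that number is
$$
\tfrac12mQ+2^a\sum_{\beta\ne0}2w(\beta)=\tfrac32mQ .
$$
It depends only on $(a,b,m)$. ∎

### A.3 Proof of Proposition 1

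Let $g$ have rows $110000,\ 001100,\ 000011$, and let $g'$ have rows $110000,\ 101000,\ 111111$. Both codes in this classical pair have weights $0,2,2,2,4,4,4,6$. By Theorem 3, $\mathrm{SEK}_\infty$ does not separate $\Gamma(g)$ from $\Gamma(g')$. Here $Q=2^9$.

In a 1-hop ego-network, the root is the only node adjacent to all others. So the ego-network determines $M$ up to relabeling. Call distinct $i,j\in N$ *linked* if $M_{ij}(M^2)_{ij}>0$. By (9) and (10), this happens exactly when their blocks $N_y,N_{y'}$ satisfy $\varepsilon(y,y')=1$.

By Step 4 of Appendix A.2, nodes in the six blocks $N_{(e_r,0)}$ have $Q^2/4$ links. All other nodes have at most $6Q<Q^2/4$ links. The union $W$ of these six blocks is therefore determined by the ego-network.

A node of $N_{(\alpha,\beta)}$ is linked to all of $N_{(e_r,0)}$ if $\langle\beta,g_r\rangle=1$, and to none of it otherwise. Its links into $W$ thus form the support of its codeword, with each coordinate repeated $Q/2$ times. The link sets of size $Q$ correspond to the three words of weight 2. These three sets are pairwise disjoint for $g$ and pairwise intersecting for $g'$. Hence the ego-networks are not isomorphic. ∎
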